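# Worst-case asymptotic type I error under inconsistent covariate adjustment in group sequential trials

Claude

*Autonomous unpublished manuscript*

## Abstract

A group sequential trial that changes its covariate adjustment but keeps its monitoring boundaries can reject a true null hypothesis too often. We study how large the asymptotic type I error can be over all symmetric two-sided boundaries with any number of stages, in two-arm trials with simple, balanced randomization. For one prespecified change and nominal level at most 0.3, we find the worst case exactly: the two-stage Pocock design is least favorable. This gives the smallest correction that protects every design. For covariates that are added gradually on a prespecified schedule, we prove an explicit bound that does not depend on the number of stages and is sharp as the nominal level tends to zero. If covariates may also be removed, or may be added in response to interim results, the worst-case error equals one, even when the share of variance they explain is held below any positive constant.

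## 1 Introduction

Randomized trials often combine interim monitoring, which allows early stopping, with adjustment for baseline covariates, which improves precision. Standard monitoring boundaries, such as those of Pocock (1977) and O'Brien and Fleming (1979), are calibrated for a single method of analysis. In practice the method may change, because some covariates reach the analyst only late in the trial.

**Inconsistent adjustment.** Bannick, Heltshe and Simon (2022) study the *hybrid design*, which uses analysis of variance (ANOVA) at the interim stages and analysis of covariance (ANCOVA) at the last stage. They derive the joint limiting distribution of the test statistics and use it to inflate the boundaries. Without this correction, their simulations show an excess type I error of one to two percentage points. Their work leaves open whether another boundary, a larger number of stages, or a more gradual arrival of covariates could make the excess much larger. Equivalently, it leaves open how small a correction can be if it must protect every design.

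Related work mostly repairs a given design. Van Lancker, Betz and Rosenblum (2022) and Tsiatis and Davidian (2025) transform the test statistics so that they have independent increments. Chen, DeMets and Lan (2003) and Yarahmadi et al. (2025) treat a change of endpoint. The closest worst-case study we know is that of Proschan, Follmann and Waclawiw (1992), who examine particular standard procedures when their timing assumptions fail. For an arbitrary hybrid design of nominal level $\alpha$, the inequality of Šidák (1967) gives the bound $2\alpha-\alpha^2$, which ignores both the strength of the covariates and the timing of the change.

We maximize the asymptotic type I error over all symmetric two-sided boundaries and all numbers of stages, in the two-arm setting of Bannick et al. Let $\rho$ be the ratio of the adjusted to the unadjusted standard error.

1. For one prespecified change and $\alpha\le0.3$, the two-stage Pocock design is exactly least favorable, for every $\rho$ and every spacing of the two stages around the change (Theorem 1).
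2. For covariates added on a prespecified schedule, we give an explicit bound that holds for any number of stages. It is sharp as $\alpha\to0$, where for fixed $\rho\in(0,1)$ the worst case is asymptotic to $2\alpha\log(1/\alpha)\log(1/\rho)$ (Theorem 2). Thus one change can at most double the error, whereas gradual adjustment can multiply it by an unbounded factor.
3. If the covariate sets need not be nested, or need not be prespecified, no bound below one holds (Proposition 1).

## 2 Preliminaries

This section fixes the setting. The new results are in Section 3, and their proofs are in the appendices.

**Notation.** We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Let $z(y)=\Phi^{-1}(1-y/2)$ and $z=z(\alpha)$. For standard bivariate normal $(N_1,N_2)$ with correlation $v$, let
$$\Pi_v(c)=P(|N_1|<c,\ |N_2|<c).$$
Finally, $B$ is a standard Brownian motion, and $U$ is the stationary Ornstein–Uhlenbeck process with covariance $e^{-|s-s'|}$.

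### 2.1 Review of group sequential designs

**Definition 1 (Design).** A *design* consists of a number of stages $K$, sample fractions $0<t_1<\dots<t_K=1$, and critical values $u_1,\dots,u_K\in(0,\infty)$. Stage $k$ uses the first $\lfloor nt_k\rfloor$ participants to compute a statistic $Z_k$. The trial rejects if $|Z_k|\ge u_k$ for some $k$. A *Pocock design* has all $u_k$ equal.

Throughout, the *type I error* $\beta$ is the limit of the null rejection probability as $n\to\infty$, with the design and the data distribution fixed. Suprema are taken after this limit. The *nominal level* of a design is its type I error when the same analysis is used at every stage.

### 2.2 Review of covariate adjustment

**Assumption 1 (Data Generation).** The observations are independent copies of $(Y,A,X)$, with outcome $Y\in\mathbb R$ and covariates $X\in\mathbb R^p$. The treatment $A$ is uniform on $\{-1,1\}$ and independent of $X$. The vector $(Y,A,X)$ has finite fourth moments and a nonsingular covariance matrix. The null hypothesis $E[Y\mid A=1]=E[Y\mid A=-1]$ holds.

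For $S\subseteq\{1,\dots,p\}$, let $\epsilon_S$ be the residual from the population least squares regression of $Y$ on $(1,A,X_S)$, and let $\sigma_S^2=\operatorname{Var}(\epsilon_S)$.

**Definition 2 (Adjustment Schedule).** A *schedule* is a sequence of sets $S_1,\dots,S_K$. The statistic $Z_k$ is the least squares coefficient of $A$ at stage $k$, adjusted for $X_{S_k}$ and divided by its usual standard error. A schedule is *prespecified* if it does not depend on the data, and *nested* if $S_1\subseteq\dots\subseteq S_K$.

The hybrid design has $S_1=\dots=S_{K-1}=\emptyset$.

**Lemma 1 (Joint Distribution of Test Statistics).** Under Assumption 1, the statistics for all stages and all covariate sets are jointly asymptotically normal, with mean zero and variance one. For a prespecified schedule and $j\le k$, the limiting correlation is
$$\operatorname{Corr}(Z_j,Z_k)=\sqrt{t_j/t_k}\;\operatorname{Corr}(\epsilon_{S_j},\epsilon_{S_k}).\tag{1}$$
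If $S_j\subseteq S_k$, the last factor equals $\sigma_{S_k}/\sigma_{S_j}$.

This is Corollary 1 of Bannick et al., written for several covariate sets. From now on $Z_k$ denotes the Gaussian limit.

Bannick et al. describe the hybrid design as losing independent increments. By (1), however, the statistics that are actually monitored under a prespecified nested schedule keep that structure, with information $t_k/\sigma_{S_k}^2$ in place of $t_k$ (compare Jennison and Turnbull, 1997). In particular they form a Markov chain, which is the starting point of our proofs.

## 3 Worst-Case Error of Inconsistent Adjustment

We treat one change of analysis in Section 3.1, gradual addition of covariates in Section 3.2, and less restricted schedules in Section 3.3.

### 3.1 One change of analysis

**Definition 3 (Single Change).** Let $t\in(0,1]$ and $\rho\in[0,1]$. A trial has a *$(t,\rho)$-change* if it uses a prespecified set $S$ through a prespecified stage $m<K$ and a prespecified set $S'$ afterwards, where
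$$t_m/t_{m+1}\le t,\qquad |\operatorname{Corr}(\epsilon_S,\epsilon_{S'})|=\rho .$$

For the hybrid design, $t$ can be taken to be the sample fraction at the last interim analysis, and $1-\rho^2$ is the share of within-arm variance explained by the covariates. Taking $t=1$ places no restriction on timing.

**Theorem 1 (The Two-Stage Pocock Design Is Least Favorable).** Suppose Assumption 1 holds and $0<\alpha\le0.3$. Define $c_t$ by $\Pi_{\sqrt t}(c_t)=1-\alpha$. Every design of nominal level at most $\alpha$ with a $(t,\rho)$-change satisfies
$$\beta\le 1-\Pi_{\rho\sqrt t}(c_t).\tag{2}$$
For $t<1$, equality holds for the two-stage Pocock design with $t_1=t$ and $u_1=u_2=c_t$. For $t=1$, the bound is approached by two-stage Pocock designs as $t_1\uparrow1$.

Neither additional stages nor any other allocation of error among the stages can therefore exceed the error of this one bivariate problem.

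The proof summarizes all stages before the change by one random critical value, and all stages after it by another. Two applications of the Cauchy–Schwarz inequality and a tangent-line inequality show that the error grows fastest when these two values are equal and nonrandom. The proof uses only the Gaussian limit, so it applies to a change between any two statistics with the correlation structure (1). Remark B.1 gives the one-sided version.

**Corollary 1 (Smallest Universal Corrections).** Suppose Assumption 1 holds and $0<\alpha\le0.3$.

(i) Let $c$ solve $\Pi_{\rho\sqrt t}(c)=1-\alpha$, and put $\alpha'=1-\Pi_{\sqrt t}(c)$. Every design of nominal level at most $\alpha'$ with a $(t,\rho)$-change has $\beta\le\alpha$. No number larger than $\alpha'$ has this property.

(ii) Let $c^*$ solve $\Pi_\rho(c^*)=1-\alpha$. In every design of nominal level at most $\alpha$ with a $(1,\rho)$-change, multiplying all critical values by $c^*/z$ gives $\beta\le\alpha$. No smaller factor has this property.

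Part (ii) gives the largest uniform inflation, in the sense of Bannick et al., that any boundary shape can require. Since $\Pi_v(c)$ increases with $v\ge0$, setting $\rho=0$ in either part gives a correction that needs no knowledge of the covariates.

### 3.2 Gradual addition of covariates

For $\rho\in(0,1)$, let $\bar\beta(\alpha,\rho)$ be the supremum of $\beta$ over

- all distributions satisfying Assumption 1, with any number of covariates;
- all designs of nominal level at most $\alpha$;
- all prespecified nested schedules with $\sigma_{S_K}/\sigma_{S_1}\ge\rho$.

Put $L=\log(1/\rho)$. Applying Theorem 1 once for each change does not give a useful bound on $\bar\beta$. A change that reduces the log standard error by a small amount $\ell$ can add an error of order $\sqrt\ell$, and $\sum_k\sqrt{\ell_k}$ is unbounded subject to $\sum_k\ell_k=L$. The next theorem shows that these errors cannot accumulate in that way. It uses the finite-horizon Pickands constant
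$$H(T)=E\sup_{0\le s\le T}e^{\sqrt2B_s-s}=(2+T)\,\Phi\big(\sqrt{T/2}\big)+\sqrt{T/\pi}\,e^{-T/4}.\tag{3}$$

**Theorem 2 (Prespecified Nested Schedules).** Let $\alpha,\rho\in(0,1)$ and $h=\varphi(z)/\bar\Phi(z)$. Then
$$P\Big(\sup_{0\le s\le L}|U_s|>z\Big)\le\bar\beta(\alpha,\rho)\le\alpha+\alpha\Big(1+\frac{2}{eh^2}\Big)\big\{H(h^2L)-1\big\}.\tag{4}$$
Moreover, for each $\rho_0\in(0,1)$, as $\alpha\to0$,
$$\frac{\bar\beta(\alpha,\rho)-\alpha}{\alpha\{H(z^2L)-1\}}\longrightarrow1\quad\text{uniformly in }\rho\in[\rho_0,1).\tag{5}$$

Since $H(T)\sim T$ as $T\to\infty$, it follows that $\bar\beta(\alpha,\rho)\sim2\alpha\log(1/\alpha)\log(1/\rho)$ for fixed $\rho$. Hence no constant-factor reduction of the nominal level protects all nested schedules at all levels. On the other hand, for fixed $\alpha$ the excess error is $O(\sqrt{1-\rho^2})$ as $\rho\to1$, uniformly over designs.

The lower bound in (4) comes from designs with closely spaced stages. For well-separated stages, the following elementary bound can be smaller than (4).

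**Lemma 2 (Separated Stages).** In the setting of Theorem 2, if $t_k/t_{k+1}\le t<1$ for every $k$, then
$$z(\beta)\ge z(\alpha)-L\sqrt{\frac{t}{2\pi(1-t)}}.$$

### 3.3 Schedules that are not nested or not prespecified

Both restrictions on the schedule in Theorem 2 are needed.

**Proposition 1 (Failure for Arbitrarily Weak Covariates).** Fix $\alpha,\rho\in(0,1)$. Consider all designs of nominal level at most $\alpha$, and all distributions satisfying Assumption 1, with any $p$, for which $\sigma_{\{1,\dots,p\}}/\sigma_\emptyset\ge\rho$. The supremum of $\beta$ equals one over each of the following classes:

(i) prespecified schedules, not necessarily nested;

(ii) nested schedules in which the covariates enter in a fixed order, but the decision to add the next one depends on earlier test statistics.

## 4 Results

Table 1 evaluates (2) at $\alpha=0.05$. Each entry needs only a bivariate normal probability.

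**Table 1.** Worst-case type I error under a $(t,\rho)$-change, over all designs of nominal level $0.05$ (rounded).

| $t$ | $c_t$ | $1-\rho^2=0.25$ | $0.50$ | $0.75$ | $1$ |
|---|---|---|---|---|---|
| 1/2 | 2.178 | 0.052 | 0.054 | 0.056 | 0.058 |
| 2/3 | 2.147 | 0.054 | 0.057 | 0.060 | 0.063 |
| 3/4 | 2.126 | 0.055 | 0.059 | 0.063 | 0.066 |
| 1 | 1.960 | 0.073 | 0.083 | 0.091 | 0.098 |

The main simulations of Bannick et al. have $t\approx2/3$ and $\rho\in\{0.5,0.25\}$. The worst cases for these values are $0.060$ and $0.062$. An excess of one percentage point is therefore already close to the most that any boundary can produce asymptotically with that timing. The rows $t=1/2$ and $t=3/4$ correspond to the timing of the two cystic fibrosis trials that motivate their paper.

By Corollary 1(i), any hybrid design whose last interim analysis uses at most half of the participants has $\beta\le0.05$ when run at nominal level $0.043$, whatever the covariates. By Corollary 1(ii), the factor that protects every single change is approximately $2.236/1.960=1.141$.

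Now suppose that covariates explaining a quarter of the variance are added gradually on a prespecified schedule. Theorem 2 gives $\beta\le0.133$ for every design of nominal level $0.05$. With five equally spaced stages, Lemma 2 gives $\beta\le0.066$.

## 5 Conclusions

The harm from inconsistent adjustment depends on how the analysis changes. One prespecified change has a small worst case, which Theorem 1 identifies exactly for $\alpha\le0.3$. Prespecified gradual adjustment can do more harm, but the harm is still controlled by the total variance explained. Without nesting or prespecification, the variance explained gives no control.

Our results have three limitations. First, we have not determined $\bar\beta(\alpha,\rho)$ exactly at a fixed $\alpha$; we conjecture that it equals the lower bound in (4). Second, the examples for Theorem 2 and Proposition 1 use many stages, some very close together. They show what a general guarantee must assume, and do not describe typical trials. Third, the bounds are asymptotic and do not cover the small-sample inflation that Bannick et al. also observe.

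## References

Bannick, M. S., Heltshe, S. L. and Simon, N. (2022). Accounting for inconsistent use of covariate adjustment in group sequential trials. arXiv:2206.12393.

Chen, Y. H. J., DeMets, D. L. and Lan, K. K. G. (2003). Monitoring mortality at interim analyses while testing a composite endpoint at the final analysis. *Controlled Clinical Trials* 24, 16–27.

Jennison, C. and Turnbull, B. W. (1997). Group-sequential analysis incorporating covariate information. *J. Amer. Statist. Assoc.* 92, 1330–1341.

Latała, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.* 27, 1922–1938.

Miller, R. and Siegmund, D. (1982). Maximally selected chi square statistics. *Biometrics* 38, 1011–1016.

O'Brien, P. C. and Fleming, T. R. (1979). A multiple testing procedure for clinical trials. *Biometrics* 35, 549–556.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* 145, 51–73.

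Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

Pocock, S. J. (1977). Group sequential methods in the design and analysis of clinical trials. *Biometrika* 64, 191–199.

Proschan, M. A., Follmann, D. A. and Waclawiw, M. A. (1992). Effects of assumption violations on type I error rate in group sequential monitoring. *Biometrics* 48, 1131–1143.

Sibuya, M. (1960). Bivariate extreme statistics, I. *Ann. Inst. Statist. Math.* 11, 195–210.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 626–633.

Siegmund, D. (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.* 4, 914–924.

Tsiatis, A. A. and Davidian, M. (2025). Independent increments and group sequential tests. arXiv:2506.15599.

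Van Lancker, K., Betz, J. and Rosenblum, M. (2022). Combining covariate adjustment with group sequential, information adaptive designs to improve randomized trial efficiency. arXiv:2201.12921.

Yang, L. and Tsiatis, A. A. (2001). Efficiency study of estimators for a treatment effect in a pretest–posttest trial. *Amer. Statist.* 55, 314–321.

Yarahmadi, A., Dodd, L. E., Horby, P., Jaki, T. and Stallard, N. (2025). Group-sequential designs with an externally-driven change of primary endpoint. *Statistics in Medicine*.

## A Review Material

### A.1 The Gaussian limit

*Proof of Lemma 1.* The estimator adjusted for $X_S$ is asymptotically linear with influence function $A\epsilon_S$, and its residual variance is consistent for $\sigma_S^2$ (Yang and Tsiatis, 2001; Bannick et al., 2022, Appendix A). Since $A^2=1$, we have $E[A\epsilon_S\cdot A\epsilon_{S'}]=E[\epsilon_S\epsilon_{S'}]$. The central limit theorem and Slutsky's theorem give (1).

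If $S\subseteq S'$, then $\epsilon_S-\epsilon_{S'}$ is linear in $(1,A,X_{S'})$ and hence orthogonal to $\epsilon_{S'}$. Thus $E[\epsilon_S\epsilon_{S'}]=\sigma_{S'}^2$. ∎

Every sequence $\sigma_0\ge\dots\ge\sigma_p>0$ occurs as $\sigma_{\{1,\dots,i\}}=\sigma_i$. It suffices to take independent standard normal $X_1,\dots,X_p,N$, independent of $A$, and
$$Y=\sum_{i=1}^p(\sigma_{i-1}^2-\sigma_i^2)^{1/2}X_i+\sigma_pN.\tag{A.1}$$

### A.2 Random critical values

Let $Q_rf(x)=Ef(rx+\sqrt{1-r^2}\,N)$ with $N$ standard normal, and let $\langle f,g\rangle=\int fg\,\varphi$. The operators $Q_r$ are self-adjoint and satisfy $Q_rQ_{r'}=Q_{rr'}$.

Let $\mathcal U$ be the class of functions $f(x)=P(C>|x|)$, where $C$ is a random variable in $[0,\infty)$. The following representation is a form of the duality of Siegmund (1976).

**Lemma A.1.** The class $\mathcal U$ is closed under $Q_r$ for $r\in(0,1]$. If $Z_1,\dots,Z_K$ is a Gaussian Markov chain with standard normal marginals and consecutive correlations $r_k\in(0,1)$, then
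$$f_k(x):=P(|Z_j|<u_j\text{ for all }j\le k\mid Z_k=x)$$
belongs to $\mathcal U$. The same holds with $j\ge k$ in place of $j\le k$.

*Proof.* For $r\in(0,1)$, the function $Q_r1_{(-c,c)}$ is continuous, even, nonincreasing in $|x|$, and vanishes at infinity. These properties are preserved by averaging over $c$, so $Q_r\mathcal U\subseteq\mathcal U$. Multiplication by $1_{(-u,u)}$ replaces $C$ by $\min(C,u)$.

Now $f_1=1_{(-u_1,u_1)}$ and $f_{k+1}=1_{(-u_{k+1},u_{k+1})}Q_{r_k}f_k$, so the claim follows by induction. Reversing the chain gives the last assertion. ∎

Suppose that the correlation between stages $m$ and $m+1$ is set to $v$, with the other consecutive correlations fixed. By the Markov property and Lemma A.1, the probability of never rejecting has the form
$$p(v)=\langle f,Q_v\tilde f\rangle=E\,P_v(C,\tilde C),\qquad f,\tilde f\in\mathcal U.\tag{A.2}$$
Here $f=f_m$, the independent variables $C$ and $\tilde C$ represent $f$ and $\tilde f$, and $P_v(a,b)=P(|N_1|<a,|N_2|<b)$ at correlation $v$.

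The bivariate normal density $\varphi_v$ satisfies $\partial_v\varphi_v(a,b)=\partial_a\partial_b\varphi_v(a,b)$ (Plackett, 1954). Hence, for $0<v<1$, we have $p'(v)=E\,\kappa_v(C,\tilde C)\ge0$, where
$$\kappa_v(a,b)=2\{\varphi_v(a,b)-\varphi_v(a,-b)\}=\frac{2}{\pi\sqrt{1-v^2}}\exp\Big\{-\frac{a^2+b^2}{2(1-v^2)}\Big\}\sinh\frac{vab}{1-v^2}.\tag{A.3}$$

### A.3 The maximum of Brownian motion with drift

Let $D_T=\sup_{s\le T}(\sqrt2B_s-s)$, $M_T=e^{D_T}$ and $\Psi(T,x)=E(M_T-x)_+$. For $T>0$ and $w\ge0$, the classical first-passage formula gives
$$G(T,w):=P(D_T>w)=\bar\Phi\Big(\frac{w+T}{\sqrt{2T}}\Big)+e^{-w}\,\bar\Phi\Big(\frac{w-T}{\sqrt{2T}}\Big).$$

**Lemma A.2.** For $T>0$:

(i) $\partial_T\Psi=x^2\partial_x^2\Psi$ for $x>1$.

(ii) $0\le\partial_T\Psi\le H'(T)$ for all $x\ge0$.

(iii) The closed form (3) holds, and $H$ is increasing and concave. Also $H(T)-1\sim2\sqrt{T/\pi}$ as $T\to0$, and $H(T)\sim T$ as $T\to\infty$.

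*Proof.* We have $\partial_TG=\partial_w^2G+\partial_wG$, and $\Psi(T,x)=\int_{\log x}^\infty e^wG(T,w)\,dw$ for $x\ge1$. Therefore
$$\partial_T\Psi=\int_{\log x}^\infty\partial_w(e^w\partial_wG)\,dw=-x\,\partial_wG(T,\log x)=x^2\partial_x^2\Psi,$$
which is (i).

For (ii), note that both $(M_T-x)_+$ and $M_T-(M_T-x)_+$ are nondecreasing in $T$.

For (iii), taking $x=1$ above gives $H'(T)=\Phi(\sqrt{T/2})+e^{-T/4}/\sqrt{\pi T}$. Then $H''(T)=-e^{-T/4}/(2\sqrt\pi\,T^{3/2})$, and the claims follow from $H(0)=1$. ∎

## B Proofs of the Worst-Case Bounds

### B.1 One change of analysis

**Lemma B.1 (Tangent Inequality).** Fix $v\in(0,1)$, and put $g(a)=\Pi_v(a)^{1/2}$ and $\psi(a)=\kappa_v(a,a)^{1/2}$. For each $c\ge1$ there is $\lambda\ge0$ such that
$$\psi(a)+\lambda g(a)\le\psi(c)+\lambda g(c)\quad\text{for all }a\ge0.$$

*Proof.* Let $b=2v/(1-v^2)$ and $\tau=\sqrt{(1-v)/(1+v)}$. By (A.3), $\psi(a)$ is a positive constant times $e^{-a^2/(2+2v)}(1-e^{-ba^2})^{1/2}$. Also
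$$\partial_a\Pi_v(a)=4\varphi(a)w(a),\qquad w(a)=P(|N_2|<a\mid N_1=a)=\Phi(\tau a)+\Phi(a/\tau)-1.$$
Thus $g'=2\varphi w/g>0$ on $(0,\infty)$, and $\Lambda(a):=-\psi'(a)/g'(a)$ is a positive constant times
$$e^{va^2/(2+2v)}\cdot(1-e^{-ba^2})^{1/2}\cdot g(a)\cdot\frac{a}{w(a)}\cdot\Big[\frac1{1+v}-\frac{b}{e^{ba^2}-1}\Big].$$

The first four factors are positive and nondecreasing. For the fourth, this is because $w$ is concave on $[0,\infty)$ with $w(0)=0$. The bracket is increasing. It is nonnegative at $a=1$, because $e^b-1\ge b(1+b/2)\ge b(1+v)$. Hence there is $a_0\le1$ such that $\Lambda$ is negative on $(0,a_0)$, and nonnegative and nondecreasing on $[a_0,\infty)$.

Take $\lambda=\Lambda(c)\ge0$. Then $(\psi+\lambda g)'=(\lambda-\Lambda)g'$ is nonnegative on $(0,c)$ and nonpositive on $(c,\infty)$. ∎

**Lemma B.2 (Comparison of Derivatives).** Let $p$ have the form (A.2), and let $v\in(0,1)$ and $c\ge1$. If $p(v)=\Pi_v(c)$, then $p'(v)\le\partial_v\Pi_v(c)$.

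*Proof.* Since $P_v(a,b)=\langle Q_{\sqrt v}1_{(-a,a)},Q_{\sqrt v}1_{(-b,b)}\rangle$, the Cauchy–Schwarz inequality gives $P_v(a,b)\le g(a)g(b)$. The power series of $\sinh$ has nonnegative coefficients, so the same inequality applied to (A.3) gives $\kappa_v(a,b)\le\psi(a)\psi(b)$.

Let $\bar C$ equal $C$ or $\tilde C$ according to an independent fair coin. By independence and the inequality of arithmetic and geometric means,
$$g(c)=\sqrt{p(v)}\le\{Eg(C)\,Eg(\tilde C)\}^{1/2}\le Eg(\bar C).$$
In the same way, $\sqrt{p'(v)}\le E\psi(\bar C)$. Lemma B.1 now gives
$$\sqrt{p'(v)}\le\psi(c)-\lambda\{Eg(\bar C)-g(c)\}\le\psi(c).$$
Finally, $\psi(c)^2=\kappa_v(c,c)=\partial_v\Pi_v(c)$. ∎

*Proof of Theorem 1.* Reversing the signs of $Z_{m+1},\dots,Z_K$ does not affect rejection, so we may assume that the residual correlation is $\rho\ge0$. By (1), the statistics form a Gaussian Markov chain. Its consecutive correlations are $r_k=\sqrt{t_k/t_{k+1}}$, except that $r_m$ is replaced by $\rho r_m$.

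First let $t<1$. In (A.2), replace $\tilde f$ by $Q_{r_m/\sqrt t}\tilde f$, which lies in $\mathcal U$ by Lemma A.1. The resulting function $p$ satisfies
$$p(\sqrt t)\ge1-\alpha,\qquad p(\rho\sqrt t)=1-\beta.$$

Since $0<p(v)<1$, the equation $\Pi_v(c(v))=p(v)$ defines $c(v)$. This function is continuous on $[0,1)$, and continuously differentiable on $(0,1)$ by the implicit function theorem. By Lemma B.2,
$$c'(v)=\frac{p'(v)-\partial_v\Pi_v(c)}{\partial_c\Pi_v(c)}\bigg|_{c=c(v)}\le0\qquad\text{whenever }c(v)\ge1.$$

We have $c(\sqrt t)\ge c_t\ge z>1$, because $\alpha\le0.3<2\bar\Phi(1)$. Suppose there were a largest $v_0<\sqrt t$ with $c(v_0)\le1$. Then $c$ would be nonincreasing on $[v_0,\sqrt t]$, so that $c(v_0)\ge c(\sqrt t)>1$, a contradiction. Hence $c$ is nonincreasing on $[0,\sqrt t]$, and $c(\rho\sqrt t)\ge c_t$. This is (2).

For $t=1$, apply the result just proved with $t'\in[t_m/t_{m+1},1)$ and let $t'\uparrow1$. The claims about Pocock designs follow from the definition and continuity of $\Pi$. ∎

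**Remark B.1 (One-Sided Boundaries).** Suppose the trial rejects when some $Z_k\ge u_k$, the residual correlation is $\rho\ge0$, and $\alpha<1/2$. Then Theorem 1 holds with $\Pi_v(c)=P(N_1<c,N_2<c)$.

In this case the random critical values lie in $[-\infty,\infty)$ and $\kappa_v=\varphi_v$, so both Cauchy–Schwarz steps still apply. The function $\Lambda(a)$ becomes a positive multiple of $e^{va^2/(2+2v)}g(a)\,a/\Phi(\tau a)$. This is negative for $a<0$ and increasing for $a\ge0$. Lemmas B.1 and B.2 therefore hold for all $c\ge0$, and the proof is otherwise unchanged.

*Proof of Corollary 1.* For (i), note that $\alpha'\le\alpha$ and apply Theorem 1 at level $\alpha'$. At any larger nominal level the value $c_t$ is smaller than $c$, so a two-stage Pocock design has $\beta>\alpha$.

For (ii) we use the S-inequality of Latała and Oleszkiewicz (1999). It states that if $Z$ is a centered Gaussian vector, $D$ is closed, convex and symmetric, and $P(Z\in D)\ge2\Phi(z)-1$, then $P(Z\in\omega D)\ge2\Phi(\omega z)-1$ for all $\omega\ge1$. With $\omega=c^*/z\ge1$, the inflated design has nominal level at most $2\bar\Phi(c^*)$. Theorem 1 with $t=1$ gives $\beta\le1-\Pi_\rho(c^*)=\alpha$.

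If $\omega<c^*/z$, the inflated two-stage Pocock designs have $\beta\to1-\Pi_\rho(\omega z)>\alpha$ as $t_1\uparrow1$. ∎

### B.2 Gradual addition of covariates

Put
$$d_k=\tfrac12\log(t_{k+1}/t_k)>0,\qquad \ell_k=\log(\sigma_{S_k}/\sigma_{S_{k+1}})\ge0,$$
so that $\sum_k\ell_k\le L$. By (1), a trial with a constant analysis samples $U$ at times separated by gaps $d_k$. We call this the *nominal chain*. The trial with the nested schedule samples $U$ with gaps $d_k+\ell_k$. We call this the *actual chain*.

For $y\in(0,1]$, let $I(y)=2\varphi(z(y))$ and $\mu(y)=I(y)/y$, so that $h=\mu(\alpha)$. Then $z'(y)=-1/I(y)$ and $I'(y)=z(y)$, so $I$ is increasing and concave.

The normal hazard $\nu=\varphi/\bar\Phi$ satisfies $0<\nu'<1$. Indeed, $\nu'(x)=\nu(x)\{\nu(x)-x\}>0$ and $1-\nu'(x)=\operatorname{Var}(N\mid N>x)$. Since $(\mu^2)'(y)=-2\nu'(z(y))/y$, the function $\mu$ is decreasing, and
$$a\{\mu(y)^2-h^2\}\le2a\,\{\log(\alpha/a)\}_+\le2\alpha/e\qquad(0<a\le y\le1).\tag{B.1}$$

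*Proof of the upper bound in (4).* We represent the error spent by the nominal chain as the mean of a random significance level. We then show that lengthening the gaps does no more harm than multiplying this level by an independent copy of $M_T$, apart from a remainder controlled by (B.1).

*Step 1: the significance-level scale.* Take $f_k$ from Lemma A.1 for the nominal chain, and let $q_s=Q_{e^{-s}}f_k$. For $y\in[0,1]$, define
$$F_k(s,y)=\int_{|x|<z(y)}\{1-q_s(x)\}\varphi(x)\,dx .$$
This is the probability that the trial has rejected by stage $k$ and that, a time $s$ later, $|U|<z(y)$.

Let $C$ represent $q_s\in\mathcal U$, and put $\xi_{k,s}=2\bar\Phi(C)\in(0,1]$. Then
$$F_k(s,y)=E(\xi_{k,s}-y)_+ .$$
The mean $E\xi_{k,s}=F_k(s,0)$ is the probability of rejection by stage $k$. It does not depend on $s$, and it is at most $\alpha$.

The function $F_k$ is continuous on $[0,\infty)\times[0,1]$. For $s>0$ we have $\varphi\,\partial_sq_s=(\varphi q_s')'$, and hence
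$$\partial_sF_k=-I(y)\,q_s'(z(y))=I(y)^2\,\partial_y^2F_k\qquad(0<y<1).\tag{B.2}$$
This derivative is bounded when $s$ is bounded away from zero. For $s>0$, the variable $\xi_{k,s}$ has the continuous density $\partial_y^2F_k$ on $(0,1)$, which is bounded near $1$. Its remaining mass is at $1$.

Let $a=2\bar\Phi(u_{k+1})$. The test at stage $k+1$ gives
$$F_{k+1}(0,y)=F_k(d_k,y\vee a)+(a-y)_+ .\tag{B.3}$$
Equivalently, $\xi_{k+1,0}$ has the law of $\xi_{k,d_k}\vee a$.

Define $\tilde F_k$ in the same way for the actual chain. It satisfies (B.2), and it satisfies (B.3) with $d_k+\ell_k$ in place of $d_k$.

*Step 2: the induction hypothesis.* Let $\delta=2\alpha/(eh^2)$ and $T_k=h^2\sum_{j<k}\ell_j$. Take the process $M$ independent of the variables $\xi$. We claim that
$$\tilde F_k(0,y)\le E(\xi_{k,0}M_{T_k}-y)_++\delta\{H(T_k)-1\}\qquad(0\le y\le1).\tag{B.4}$$
At $k=K$ and $y=0$ this gives $\beta\le\alpha H(T_K)+\delta\{H(T_K)-1\}$, which implies the upper bound because $T_K\le h^2L$.

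For $k=1$, (B.4) is an equality. Assume that it holds for $k$. If $T_{k+1}=0$, the two chains agree through stage $k+1$ and there is nothing to prove. So suppose $T_{k+1}>0$.

*Step 3: two differential inequalities.* Write $\xi=\xi_{k,s}$ and $M=M_T$, and set
$$W(s,T,y)=E(\xi M-y)_+=E[M\,F_k(s,y/M)]=E[\xi\,\Psi(T,y/\xi)].$$
Let $s,T>0$ and $0<y<1$. Since $M\ge1$, the product $\xi M$ has a continuous density on $(0,1)$. Conditioning on either factor gives
$$\partial_y^2W=E\big[M^{-1}(\partial_y^2F_k)(s,y/M)\big]=E\big[\xi^{-1}(\partial_x^2\Psi)(T,y/\xi);\ \xi<y\big].$$

The bound after (B.2) and Lemma A.2(ii) allow us to differentiate in $s$ and $T$ under the expectations. By dominated convergence, $\partial_sW$ is jointly continuous, so $W$ is differentiable in $(s,T)$.

By (B.2) and the inequality $\mu(y/M)\ge\mu(y)$,
$$\partial_sW=E\big[y^2\mu(y/M)^2M^{-1}(\partial_y^2F_k)(s,y/M)\big]\ge I(y)^2\,\partial_y^2W.\tag{B.5}$$
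By Lemma A.2(i), followed by (B.1) and Lemma A.2(ii),
$$I(y)^2\,\partial_y^2W=E\big[\xi\,\mu(y)^2(\partial_T\Psi)(T,y/\xi);\ \xi<y\big]\le h^2\{\partial_TW+\delta H'(T)\}.\tag{B.6}$$

*Step 4: comparison between stages.* For $(\theta,y)\in[0,1]^2$, let $T(\theta)=T_k+\theta h^2\ell_k$, and define
$$V(\theta,y)=W(\theta d_k,T(\theta),y)+\delta\{H(T(\theta))-1\},\qquad \tilde V(\theta,y)=\tilde F_k(\theta(d_k+\ell_k),y).$$
Both functions are continuous. For $\theta>0$ and $0<y<1$, (B.2), (B.5) and (B.6) give
$$\partial_\theta(\tilde V-V)\le(d_k+\ell_k)\,I(y)^2\,\partial_y^2(\tilde V-V).\tag{B.7}$$

We have $\tilde V\le V$ on three sides of the square:

- at $\theta=0$, by (B.4);
- at $y=1$, because $\tilde V=0$ there;
- at $y=0$, because there $\tilde V$ is constant in $\theta$ and $V$ is nondecreasing.

Suppose that $\tilde V-V-\varepsilon\theta$ had a positive maximum for some $\varepsilon>0$. It would be attained at a point with $\theta>0$ and $0<y<1$. At that point the left side of (B.7) would be at least $\varepsilon$ and the right side at most zero, which is impossible. Hence $\tilde V\le V$ on the whole square.

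*Step 5: the next stage.* Take $\theta=1$, $\xi=\xi_{k,d_k}$ and $M=M_{T_{k+1}}$. By (B.3) for the actual chain,
$$\begin{aligned}\tilde F_{k+1}(0,y)-\delta\{H(T_{k+1})-1\}&\le E\{\xi M-(y\vee a)\}_++(a-y)_+\\&=E\{((\xi M)\vee a)-y\}_+\\&\le E\{(\xi\vee a)M-y\}_+ .\end{aligned}$$
The last line uses $M\ge1$. This is (B.4) for $k+1$. ∎

*Proof of the lower bound in (4).* Use (A.1) to obtain $\ell_k=L/(K-1)$ for every $k$, and take the Pocock design of nominal level $\alpha$. As $t_1\uparrow1$, all $d_k$ tend to zero and the critical value tends to $z$. Hence
$$\beta\to P\Big(\max_{0\le j<K}|U_{jL/(K-1)}|\ge z\Big).$$
Let $K-1\to\infty$ along powers of two and use the continuity of the paths of $U$. ∎

*Proof of (5).* Let $T=z^2L$. As $\alpha\to0$ we have $z\to\infty$ and $1<h/z\to1$. Since $H$ is concave and $H(0)=1$,
$$H(h^2L)-1\le(h/z)^2\{H(T)-1\}.$$
By (4), the ratio in (5) is therefore at most $1+o(1)$, uniformly in $\rho$.

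For the other direction, put $b(L)=P(\sup_{s\le L}|U_s|>z)$. By (4) and a subsequence argument, it suffices to prove
$$b(L)-\alpha\ge(1-o(1))\,\alpha\{H(T)-1\}\tag{B.8}$$
along sequences with $\alpha\to0$ and $L\to L_*<\infty$ on which $T$ is either bounded or tends to infinity.

*Case 1: $T\le T_0$.* Write $dU_s=-U_s\,ds+\sqrt2\,dB_s$. As long as $U$ stays at or below $z$, we have $U_s\ge U_0+\sqrt2B_s-zs$. By Brownian scaling, $\sup_{s\le L}(\sqrt2B_s-zs)$ has the law of $D_T/z$. Conditioning on $U_0$ and using symmetry,
$$b(L)-\alpha\ge2\int_0^z\varphi(x)\,G(T,z(z-x))\,dx=\frac{2\varphi(z)}{z}\int_0^{z^2}e^{-w^2/(2z^2)}\,e^wG(T,w)\,dw .$$
Here $2\varphi(z)/z\ge\alpha$ and $\int_0^\infty e^wG(T,w)\,dw=H(T)-1$.

The reflection principle gives $G(T,w)\le e^{-w^2/(4T)}$. Hence, for $w_0>0$,
$$\int_{w_0}^\infty e^wG(T,w)\,dw\le\sqrt T\int_{w_0/\sqrt{T_0}}^\infty e^{\sqrt{T_0}\,x-x^2/4}\,dx .$$
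By Lemma A.2(iii), $\sqrt T/\{H(T)-1\}$ is bounded on $(0,T_0]$. For large $w_0$, this tail is therefore a uniformly small fraction of $H(T)-1$. On $[0,w_0]$ the factor $e^{-w^2/(2z^2)}$ tends uniformly to one, and (B.8) follows.

*Case 2: $T\to\infty$.* Now $H(T)-1\sim T$, so it suffices to show that $b(L)\ge(1-o(1))\alpha z^2L$. We use the classical fact that, for each fixed $L'>0$,
$$b(L')\sim2L'z\varphi(z)\sim\alpha z^2L'\qquad(z\to\infty)$$
(Pickands, 1969; see Miller and Siegmund, 1982, for the two-sided form).

If $L_*>0$, use $b(L)\ge b(L')$ for fixed $L'<L_*$ and then let $L'\uparrow L_*$. If $L_*=0$, stationarity and the union bound give $b(L)\ge b(1)/\lceil1/L\rceil\sim\alpha z^2L$. ∎

*Proof of Lemma 2.* Lower the consecutive correlations one at a time, from $e^{-d_k}$ to $e^{-d_k-\ell_k}$. Let $v$ be the current value of the $k$th correlation and $\beta(v)$ the current rejection probability. By (A.3),
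$$\kappa_v(a,b)\le2\varphi_v(a,b)\le\frac{2\varphi(a)}{\sqrt{2\pi(1-v^2)}}.$$
In (A.2), $E\,2\bar\Phi(C)$ is the probability of rejection by stage $k$, which is at most $\beta(v)$. Since $I$ is increasing and concave, $E\,2\varphi(C)=E\,I(2\bar\Phi(C))\le I(\beta(v))$. Therefore
$$\frac{d\,z(\beta(v))}{d\log v}=\frac{v\,p'(v)}{I(\beta(v))}\le\frac{v}{\sqrt{2\pi(1-v^2)}}\le\sqrt{\frac{t}{2\pi(1-t)}}.$$
Integrate over $\log v$ and sum over $k$. ∎

### B.3 Schedules that are not nested or not prespecified

*Proof of Proposition 1.* Group the stages into $J\ge2$ clusters. Use a common critical value $u$, defined by $2\bar\Phi(u)=a:=\alpha/J$. Let the ratios $t_k/t_{k+1}$ tend to one within clusters and to zero between clusters.

In this limit the clusters are independent, and a constant analysis gives the same statistic throughout a cluster. The nominal level tends to $1-(1-a)^J<\alpha$. Each rejection event below is a finite Boolean combination of threshold events for standard normal variables, so its probability is continuous in their covariance matrix. It therefore suffices to compute $\beta$ in this limit.

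*(i)* Fix $p\ge2$. Use (A.1) with equal coefficients and $\sigma_p/\sigma_0=\rho$. Give each cluster $p$ stages, adjusted for $\{1\},\dots,\{p\}$ in turn.

The $p$ statistics in a cluster have pairwise correlations in $(0,1)$. The probability that two given ones both exceed $u$ in absolute value is thus $o(a)$ as $J\to\infty$ (Sibuya, 1960). Each cluster rejects with probability $(p+o(1))a$, so $\beta\to1-e^{-p\alpha}$. Now let $p\to\infty$.

*(ii)* Fix $w>0$ and positive integers $q$ and $R$. Use (A.1) with $p=Rq$ and $\sigma_i=e^{-i/u^2}$. Since $u\to\infty$ with $J$, we have $\sigma_p/\sigma_0\ge\rho$ for large $J$.

Give each cluster $q+1$ stages, the first of which keeps the current covariate set. Call the cluster a *near miss* if its first statistic satisfies $u-w/u\le|Z|<u$. In each of the first $R$ near misses, add one covariate at each of the remaining $q$ stages. Add no covariates otherwise.

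The statistics along the chain of covariate sets form a stationary sequence. So, until the limit of $R$ is reached, the clusters behave as independent and identically distributed trials. A near miss has probability asymptotic to $a(e^w-1)$.

Given that the first statistic of a cluster is $u-x/u$, with $0<x\le w$, the following statistics $Z^{(1)},\dots,Z^{(q)}$ have consecutive correlation $e^{-1/u^2}$. Their conditional means and covariances give
$$\big(u(Z^{(i)}-u)\big)_{i\le q}\Rightarrow\big(-x+\sqrt2B_i-i\big)_{i\le q}.$$
Also $2\varphi(u-x/u)/u\sim ae^x$ uniformly on $[0,w]$. A near miss followed by rejection therefore has probability at least $(\gamma-o(1))a$, where
$$\gamma=\int_0^we^x\,P\Big(\max_{i\le q}(\sqrt2B_i-i)>x\Big)\,dx .$$
Bounding the probability of more than $R$ near misses by Markov's inequality, we obtain
$$\liminf_{J\to\infty}\beta\ge1-e^{-\gamma\alpha}-\alpha(e^w-1)/R .$$

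The martingale $e^{\sqrt2B_i-i}$ has mean one and tends to zero almost surely. Its supremum is therefore not integrable, and monotone convergence gives $\gamma\to\infty$ as $w,q\to\infty$. Choosing $w$ and $q$ large, and then $R$ large, brings the last bound arbitrarily close to one. ∎
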